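# WHEN VISCOSITY CAN REPLACE PARAMONOTONICITY IN THE DIAGONAL SUBGRADIENT METHOD FOR SPLIT PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected diagonal subgradient methods for pseudomonotone equilibrium problems are usually analysed under paramonotonicity. We ask whether a viscosity step can take its place. We consider a split problem with fixed point constraints in real Hilbert spaces, and a scheme with slowly varying parameters that uses one subgradient $g_n$ and one projection per iteration.

First, let the viscosity mapping be a constant $a$, and multiply its weight by $(1+\|x_n-a\|^2)^{p_n}$, where $p_n$ is nondecreasing and of sufficiently slow growth. With the usual normalization by $\max\{1,\|g_n\|\}$, the scheme converges strongly for all pseudomonotone bifunctions satisfying standard convexity, weak continuity and boundedness assumptions if and only if $p_n\to+\infty$. In particular, ordinary viscosity fails, already in the plane.

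Second, for unconstrained pseudomonotone operators, ordinary viscosity suffices once the step is normalized by $\|g_n\|$. We prove this for all continuous operators in finite dimensions and, in any Hilbert space, for real analytic operators that are weakly sequentially continuous and Lipschitz on bounded sets.

*Key words and phrases.* Pseudomonotone, paramonotone, split equilibrium problem, viscosity, strong convergence.

2020 *Mathematics Subject Classification.* Primary: 47J25. Secondary: 47H05, 65K15, 90C33.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H_1$. The Equilibrium Problem (EP) of Blum and Oettli [7] for $f:C\times C\to\mathbb R$ asks for $x^*\in C$ with
$$f(x^*,y)\ge0\quad\text{for all }y\in C.$$
Its solution set is written $EP(f,C)$. We call $f$

(i) *pseudomonotone*, if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$;

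(ii) *paramonotone with respect to its solutions*, if $x^*\in EP(f,C)$ and $f(y,x^*)=0$ imply $y\in EP(f,C)$.

Santos and Scheimberg [17] solved the EP by the iteration
$$x_{n+1}=P_C\Big(x_n-\frac{\mu_n\,g_n}{\max\{1,\|g_n\|\}}\Big),\tag{1.1}$$
where $g_n$ is an approximate subgradient of $f(x_n,\cdot)$ at $x_n$. Their analysis needs (ii), as do extensions such as [20]. This condition excludes bilinear saddle problems as simple as $f(x,y)=\langle Jx,y-x\rangle$, where $J$ is the rotation of the plane through a right angle.

Alansari et al. [1] combined a pseudomonotone EP with a split constraint and fixed point constraints. Oyewole and Mewomo [16] added an inertial step and a viscosity step [15] to (1.1), aiming at strong convergence for such problems. They kept a paramonotonicity assumption, their (F3).

For monotone operators, a vanishing attraction towards a given point does more than select a solution. By the iterative regularization theorems of Bakushinskii and Polyak [3] and Bruck [8], it makes the explicit method converge without paramonotonicity. These proofs rest on strong monotonicity of the regularized operator. In the pseudomonotone case, exact solutions of the regularized problems still converge [14], but the regularized operator need not even be pseudomonotone [18]. Methods that avoid (ii) instead use extragradient steps, line searches or an auxiliary sequence; see [10, 11, 19].

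The scheme of [16] therefore raises a question: *can its viscosity step, with no further evaluations and no memory, replace paramonotonicity?* Under the parameter conditions of Algorithm 3.1, we prove the following.

1. With the normalization in (1.1) it cannot, even for a real analytic operator in $\mathbb R^2$ (Example 4.1).
2. It can if the viscosity mapping is a constant $a$ and its weight is multiplied by $(1+\|x_n-a\|^2)^{p_n}$. This holds in any Hilbert space, for all nonsmooth, constrained split problems satisfying (A1)–(A4) below, exactly when $p_n\to+\infty$ (Theorem 3.2).
3. For $f(x,y)=\langle Ax,y-x\rangle$ on the whole space, ordinary viscosity with any contraction suffices if $\max\{1,\|g_n\|\}$ is replaced by $\|g_n\|$ (Theorem 3.3). In finite dimensions $A$ need only be continuous and pseudomonotone. In infinite dimensions we also assume that it is real analytic, weakly sequentially continuous and Lipschitz on bounded sets. The statement is false for general $C$ (Example 4.2).

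Regularized solutions play no part in the proofs. We study limit curves of the iteration, as in the ODE method [4]. The second result holds because the convex hull of such a curve approaches the solution set; the argument adapts Edelstein's asymptotic centre [12]. The third holds because, although a pseudomonotone operator has no preferred scale, the *arc length* means of its limit curves cluster only at solutions. This is a counterpart of Baillon's ergodic theorem [2].

Our setting differs from that of [16] in three respects. We require pseudomonotonicity on all of $C$, not only with respect to solutions. We omit inertia. Finally, we seek common fixed points of the two mappings involved, which is the case of the hierarchical problem used in the estimates of [16]. We do not use the convergence theorem of that paper.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$ and the metric projection onto $C$ by $P_C$. We put
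$$\partial_\epsilon f(x,\cdot)(x)=\{g\in H_1:\ \langle g,y-x\rangle\le f(x,y)+\epsilon\ \text{ for all }y\in C\}.$$
The assumptions on $f$ are:

(A1) $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous, for each $x\in C$;

(A2) $f$ is pseudomonotone, and each $f(\cdot,y)$ is upper semicontinuous on segments;

(A3) each $f(\cdot,y)$ is weakly sequentially upper semicontinuous.

**Lemma 2.1** ([6]). *Under (A1) and (A2),*
$$EP(f,C)=\{x\in C: f(y,x)\le0\text{ for all }y\in C\}.$$
*This set is closed and convex, and it is nonempty if $C$ is bounded.*

An operator $A:H_1\to H_1$ is pseudomonotone if $f_A(x,y)=\langle Ax,y-x\rangle$ is. Then
$$\begin{aligned}\langle Ax,y-x\rangle\ge0&\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0,\\ \langle Ax,y-x\rangle>0&\ \Longrightarrow\ \langle Ay,y-x\rangle>0.\end{aligned}\tag{2.1}$$
The second implication is the contrapositive of the first, with $x$ and $y$ exchanged. Note that $EP(f_A,H_1)=A^{-1}(0)$. We write $\widehat Ax=Ax/\|Ax\|$ when $Ax\ne0$.

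Suppose now that $A$ is continuous and the dimension is finite. A *trajectory* is a solution of $\dot y=-Ay$. Trajectories exist by Peano's theorem, and we do not assume uniqueness. A nonempty compact set is *invariant* if each of its points lies on a trajectory that is defined on $\mathbb R$ and contained in the set.

The following standard facts come from the Arzelà–Ascoli theorem and Zorn's lemma. The limit set of a bounded forward or backward half-trajectory is invariant. Every invariant set contains a minimal one. A trajectory defined on $\mathbb R$ in a minimal set $X$ visits every nonempty relatively open subset of $X$ with bounded gaps.

**Lemma 2.2.** *Let $A$ be continuous and pseudomonotone on a finite-dimensional space, and let $Y$ be invariant. The functions*
$$x\mapsto\min_{y\in Y}\|x-y\|^2,\qquad x\mapsto\max_{y\in Y}\|x-y\|^2$$
*are nonincreasing along trajectories, and hence constant on every minimal set.*

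*Proof.* Let $y\in Y$ be nearest to $x$ or farthest from $x$. Differentiating along a trajectory in $Y$ through $y$ gives $\langle Ay,x-y\rangle=0$, so $\langle Ax,x-y\rangle\ge0$ by (2.1).

Along a trajectory $x(t)$, each of the two functions is locally Lipschitz. At a point of differentiability it touches $\|x(\cdot)-y\|^2$ from one side, for an extremal $y$. Its derivative is therefore $-2\langle Ax(t),x(t)-y\rangle\le0$. The last assertion follows because a minimal set is the forward limit set of each trajectory in it. ☐

## 3. Main Result

Let $H_2$ be a real Hilbert space and $L:H_1\to H_2$ a bounded linear operator. Let $K:H_2\to H_2$ be firmly nonexpansive. For example, $K$ may be the resolvent of a monotone generalized mixed equilibrium problem, whose fixed points are the solutions of that problem [16, Lemma 2.2].

Let $S,T:C\to C$ be quasi-nonexpansive, with $I-S$ and $I-T$ demiclosed at zero. Put
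$$Z=\{x\in C: Sx=Tx=x,\ KLx=Lx\},\qquad \Gamma=EP(f,C)\cap Z.$$
We always assume (A1), (A2) and $\Gamma\neq\emptyset$. Both sets are closed and convex. Given a contraction $h:C\to C$ with constant $q<1$, let $u$ be the unique point with $u=P_\Gamma h(u)$.

Define
$$Ex=(x-Sx)+(x-Tx)+L^*(Lx-KLx),$$
$$\varrho(x)^2=\|x-Sx\|^2+\|x-Tx\|^2+\|Lx-KLx\|^2.$$
The function $\varrho$ is bounded on bounded sets. Quasi-nonexpansiveness and firm nonexpansiveness give
$$\langle Ex,x-u\rangle\ge\tfrac12\varrho(x)^2,\qquad \|Ex\|\le(2+\|L\|)\varrho(x).\tag{3.1}$$

**Algorithm 3.1. Initialization.** Choose $x_1\in C$ and sequences such that

(i) $\mu_n,\sigma_n\in(0,1]$, $\sigma_n\downarrow0$, $\mu_n/\sigma_n\to0$ and $\sum\mu_n\sigma_n=+\infty$;

(ii) $(\sigma_n-\sigma_{n+1})/(\mu_n\sigma_n)\to0$;

(iii) $p_n\ge0$ is nondecreasing, and $\sigma_nR^{p_n}\to0$ for every $R>1$;

(iv) $0\le\epsilon_n\le\mu_n$.

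**Step 1.** Take $g_n\in\partial_{\epsilon_n}f(x_n,\cdot)(x_n)$. For the *truncated normalization*, put $\eta_n=\max\{1,\|g_n\|\}$. For the *exact normalization*, take $\epsilon_n=0$ and put $\eta_n=\|g_n\|$, or $\eta_n=1$ if $g_n=0$.

**Step 2.** Compute
$$z_n=P_C\Big(x_n-\mu_n\frac{g_n}{\eta_n}-\mu_n\frac{Ex_n}{\max\{1,\|Ex_n\|\}}\Big).$$

**Step 3.** Compute
$$\beta_n=\min\Big\{\tfrac12,\ \mu_n\sigma_n\big(1+\|x_n-h(x_n)\|^2\big)^{p_n}\Big\},\qquad x_{n+1}=\beta_nh(x_n)+(1-\beta_n)z_n.$$
Increase $n$ by one and return to Step 1.

One may take $\mu_n=(n+1)^{-2/3}$ and $\sigma_n=(n+1)^{-1/3}$, with $p_n=\log\log(n+2)$ or $p_n=0$. The choice $p_n=0$ is ordinary viscosity. As is usual for (1.1), we assume:

(A4) the vectors $g_n$ exist, and $\{g_n\}$ is bounded whenever $\{x_n\}$ is.

Write $d_n=\|x_n-u\|^2$.

**Lemma 3.1.** *For either normalization, $\{x_n\}$ is bounded, $\beta_n=o(\mu_n)$ and $\|x_{n+1}-x_n\|=O(\mu_n)$. There are $\kappa>0$ and numbers*
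$$\gamma_n=\langle x_n-h(x_n),x_n-u\rangle+o(1)$$
*such that $\eta_n\le1/\kappa$ and*
$$d_{n+1}\le d_n-\kappa\mu_n\big(|f(x_n,u)|+\varrho(x_n)^2\big)-2\beta_n\gamma_n.\tag{3.2}$$
*Moreover, for each fixed $y\in C$,*
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+\frac{2\mu_n}{\eta_n}f(x_n,y)+O(\mu_n\varrho(x_n))+o(\mu_n).\tag{3.3}$$

*Proof.* The displacement before projection has norm at most $2\mu_n$, and $\epsilon_n/\eta_n\le\mu_n$. Hence, for $y\in C$,
$$\|z_n-y\|^2\le\|x_n-y\|^2+\frac{2\mu_n}{\eta_n}f(x_n,y)-\frac{2\mu_n\langle Ex_n,x_n-y\rangle}{\max\{1,\|Ex_n\|\}}+6\mu_n^2.\tag{3.4}$$
Since $f(x_n,u)\le0$, this and (3.1) give $\|z_n-u\|^2\le d_n+6\mu_n^2$. Also,
$$\|h(x_n)-u\|^2\le qd_n+\frac{\|h(u)-u\|^2}{1-q}.$$
As $\beta_n\ge\mu_n\sigma_n/2$, we have $\mu_n^2=o(\beta_n)$. Convexity of the squared norm yields
$$d_{n+1}\le(1-(1-q)\beta_n)d_n+O(\beta_n),$$
so $\{x_n\}$ is bounded.

It follows that $\{g_n\}$ and $\{Ex_n\}$ are bounded, and (iii) gives $\beta_n=o(\mu_n)$. Finally,
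$$\|x_{n+1}-y\|^2=\|z_n-y\|^2-2\beta_n\big(\langle x_n-h(x_n),x_n-y\rangle+o(1)\big).$$
Combining this with (3.1) and (3.4) proves both inequalities. ☐

Let $\tau_n=\sum_{k<n}\mu_k$, and let $x(\cdot)$ be the piecewise affine curve with $x(\tau_n)=x_n$. It is bounded and Lipschitz. By (ii), $\sigma_m/\sigma_n\to1$ as $n\to+\infty$, uniformly when $\tau_m-\tau_n\geq0$ stays bounded.

**Lemma 3.2.** *Suppose that $x_n\not\to u$. Then there are indices $n_j\to+\infty$, a number $N>0$ and a bounded Lipschitz curve $b:[0,+\infty)\to Z$ with the following properties. Put*
$$x^j(t)=x(\tau_{n_j}+t),\qquad I_j(\Theta)=\{n\ge n_j:\tau_{n+1}\le\tau_{n_j}+\Theta\}.$$
*For all $t\ge0$ and $\Theta>0$, as $j\to+\infty$:*

(a) *$x^j(t)\rightharpoonup b(t)$, and $\|x^j(t)-u\|^2\to N$ locally uniformly in $t$;*

(b) $\sum_{n\in I_j(\Theta)}\mu_n\big(|f(x_n,u)|+\varrho(x_n)^2\big)\to0$;

(c) $\limsup_j\ \sigma_{n_j}^{-1}\sum_{n\in I_j(\Theta)}\beta_n\gamma_n\le0$.

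*Proof.* Fix $0<\delta<\limsup d_n$. By (3.2),
$$d_{n+1}\le d_n+o(\mu_n).\tag{3.5}$$
We claim that for every $j\geq1$ there is $n_j\ge j$ such that
$$d_{n_j}\ge\delta,\qquad d_m\ge d_{n_j}-\sigma_{n_j}/j\quad\text{whenever }0\le\tau_m-\tau_{n_j}\le j.\tag{3.6}$$

Suppose that this fails for some $j$, and start from $m_1=j$. If $d_{m_i}<\delta$, put $m_{i+1}=m_i+1$. Otherwise choose $m_{i+1}>m_i$ with
$$\tau_{m_{i+1}}-\tau_{m_i}\le j,\qquad d_{m_{i+1}}<d_{m_i}-\sigma_{m_i}/j.$$
Since $j\sum_i\sigma_{m_i}\ge\sum_{n\ge j}\mu_n\sigma_n=+\infty$, the first alternative occurs infinitely often. Also $d_{m_{i+1}}\le\max\{d_{m_i},\delta+o(1)\}$, so $\limsup_i d_{m_i}\le\delta$. Then (3.5) gives $\limsup d_n\le\delta$, a contradiction.

By a diagonal argument, we pass to a subsequence along which $d_{n_j}\to N\geq\delta$ and $x^j(t)$ converges weakly for every $t$. Now (3.5) and (3.6) give (a). Summing (3.2) and using (3.6) gives (b) and (c).

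By (b), for each $t$ there are indices $k_j$ with $\tau_{k_j}-\tau_{n_j}\to t$ and $\varrho(x_{k_j})\to0$. As $x_{k_j}\rightharpoonup b(t)$, demiclosedness of $I-S$, $I-T$ and $I-K$ gives $b(t)\in Z$. ☐

In the remaining lemmas, $b$ is a curve given by Lemma 3.2. Let $W$ be the set of weak cluster points of $b(t)$ as $t\to+\infty$. It is weakly compact. All these points lie in the separable closed span of the iterates, so sequences suffice to describe $W$.

**Lemma 3.3.** *Under (A3), the point $c$ of $\overline{\operatorname{conv}}\,W$ nearest to $u$ belongs to $\Gamma$.*

*Proof.* Take $u$ as the origin. For $y\in C$, let $W_y$ be the set of minimizers of $\langle\cdot,y\rangle$ on $W$. We first show that
$$f(y,w)\le0\qquad\text{for all }w\in W_y.\tag{3.7}$$
Put
$$D(t)=\lim_j\|x^j(t)-y\|^2=N-2\langle b(t),y\rangle+\|y\|^2.$$
Given $w\in W_y$, choose $t_k\to+\infty$ with $b(t_k)\rightharpoonup w$. Then $D(t_k)\to\limsup_{t\to+\infty}D(t)$.

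Suppose that $f(w,y)<-\delta<0$. By (A3), there is a weak neighbourhood $O$ of $w$ such that $f(x_n,y)<-\delta$ for every iterate in $O$. A smaller weak neighbourhood, enlarged by a small norm ball, still lies in $O$. Since $x(\cdot)$ is Lipschitz, there is $\ell>0$ such that, for large $k$ and then large $j$, all iterates with $\tau_n-\tau_{n_j}\in[t_k-\ell,t_k]$ lie in $O$.

Sum (3.3) over these indices. The error terms tend to zero by Lemma 3.2(b) and the Cauchy–Schwarz inequality. We obtain
$$D(t_k)\le D(t_k-\ell)-2\kappa\delta\ell,$$
which contradicts the choice of $t_k$. Thus $f(w,y)\ge0$, and (3.7) follows from pseudomonotonicity.

Consider the continuous convex function
$$V(y)=\|y\|^2-2\min_{w\in W}\langle w,y\rangle+\|c\|^2.$$
It satisfies $V(c)=0$ and $V(y)\ge\|y-c\|^2$. For $\delta>0$, Lemma 2.1 gives a solution $y$ of the EP on the bounded set $C_\delta=\{z\in C:V(z)\le\delta\}$. We claim that some $y'\in C$ satisfies
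$$V(y')<\delta,\qquad f(y,y')\le0.\tag{3.8}$$

If $V(y)<\delta$, take $y'=y$. Otherwise let $\bar y$ be the projection of $y$ onto $\overline{\operatorname{conv}}\,W_y$. By (3.7) and (A1), $f(y,\bar y)\le0$. If $\bar y=y$, then $y\in\overline{\operatorname{conv}}\,W$ and $\min_W\langle\cdot,y\rangle=\|y\|^2$. This means $y=c$, contrary to $V(y)=\delta$. Hence $\bar y\ne y$, and the directional derivative of $V$ satisfies
$$V'(y;\bar y-y)=2\max_{w\in W_y}\langle y-w,\bar y-y\rangle\le-2\|\bar y-y\|^2<0.$$
So $y'=y+t(\bar y-y)$ satisfies (3.8) for small $t>0$.

For any $z\in C$ and small $t>0$, the point $(1-t)y'+tz$ lies in $C_\delta$. Therefore
$$0\le f(y,(1-t)y'+tz)\le tf(y,z).$$
Thus $y\in EP(f,C)$ and $\|y-c\|^2\le\delta$. Letting $\delta\to0$ gives $c\in EP(f,C)$. Finally, $c\in Z$ because $Z$ is closed and convex. ☐

**Theorem 3.2.** *Fix sequences satisfying (i)–(iv), and use the truncated normalization. The following are equivalent.*

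(a) $p_n\to+\infty$.

(b) *For every problem as above satisfying (A1)–(A4), every constant mapping $h\equiv a\in C$ and every $x_1\in C$, Algorithm 3.1 converges strongly to $P_\Gamma a$.*

*Proof.* Example 4.1 shows that (b) fails if $\{p_n\}$ is bounded.

Assume (a), and suppose that $x_n\not\to u=P_\Gamma a$. Apply Lemma 3.2 and put $r=\|u-a\|$. Locally uniformly in $t$,
$$\|x^j(t)-a\|^2\to D(t):=N+r^2+2\langle b(t)-u,u-a\rangle.$$
The point $c\in\Gamma$ of Lemma 3.3 satisfies $\langle c-u,u-a\rangle\ge0$. Hence $\limsup_{t\to+\infty}D(t)\ge N+r^2$. Choose $\Theta>\ell>0$ such that $D>r^2+3N/4$ on $[\Theta-\ell,\Theta]$.

Let $m_j$ be the first index with $\tau_{m_j}\ge\tau_{n_j}+\Theta-\ell$, and write $p=p_{m_j}$. For large $j$ and $n\in I_j(\Theta)$,
$$\gamma_n=\tfrac12\big(d_n+\|x_n-a\|^2-r^2\big)+o(1)\ge\tfrac N4+\tfrac12\big(\|x_n-a\|^2-r^2\big).$$

If $n\ge m_j$, then $\|x_n-a\|^2\ge r^2+N/2$, so
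$$\gamma_n\ge N/2,\qquad \beta_n\ge\tfrac12\mu_n\sigma_{n_j}(1+r^2+N/2)^p.$$
The $\mu_n$ with these indices sum to at least $\ell/2$.

If $\gamma_n<0$, then $n<m_j$ and $\|x_n-a\|<r$, so
$$\beta_n\gamma_n\ge-\mu_n\sigma_{n_j}r^2(1+r^2)^p.$$
Consequently,
$$\frac1{\sigma_{n_j}}\sum_{n\in I_j(\Theta)}\beta_n\gamma_n\ge\frac{N\ell}{8}\Big(1+r^2+\frac N2\Big)^p-\Theta r^2(1+r^2)^p.$$
The right side tends to $+\infty$ with $j$, contradicting Lemma 3.2(c). ☐

We now turn to ordinary viscosity. For the rest of this section, $C=H_1$, $f=f_A$ with $A$ pseudomonotone, and the normalization is exact. Thus $g_n=Ax_n$. We assume one of the following:

(B1) $H_1$ is finite-dimensional and $A$ is continuous;

(B2) $A$ is real analytic, weakly sequentially continuous and Lipschitz on bounded sets.

In both cases (A1), (A2) and (A4) hold. Define the means
$$\bar b(\Theta)=\frac1\Theta\int_0^\Theta b(t)\,dt.$$

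**Lemma 3.4.** *Either $Ab(t)=0$ for all large $t$, or $Ab(t)\ne0$ for all $t$. In the second case, after passing to a subsequence, there is a continuous function $v$ with values in $(0,1]$ such that*
$$\widehat Ax^j(t)\rightharpoonup v(t)\widehat Ab(t)=-\dot b(t),\tag{3.9}$$
$$x^j(s)-x^j(t)=-\int_t^s\widehat Ax^j(t')\,dt'+o(1).\tag{3.10}$$
*Under (B1), $v\equiv1$.*

*Proof.* The operator $A$ is uniformly continuous on bounded sets. We may therefore assume that $\|Ax^j(t)\|$ converges locally uniformly to a continuous function $\nu(t)\ge\|Ab(t)\|$.

On a compact interval where $Ab\ne0$, formula (3.10) follows from the algorithm, Lemma 3.2(b) and $\beta_n=o(\mu_n)$. Taking weak limits gives (3.9) there, with $v=\|Ab\|/\nu$.

By (2.1), the distance from $b(t)$ to any zero of $A$ is nonincreasing on such intervals. Hence $b$ cannot leave $A^{-1}(0)$ once it has entered it. ☐

**Lemma 3.5.** *Under (B1), every cluster point of $\bar b(\Theta)$ as $\Theta\to+\infty$ is a zero of $A$.*

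*Proof.* As $A^{-1}(0)$ is closed and convex, we may assume the second case of Lemma 3.4. Then $b$ is a trajectory parametrized by arc length.

Its limit set $W$ contains a minimal set $X$. By Lemma 2.2, $\operatorname{dist}(b(t),X)\to0$, so $W=X$. If $X$ contains a zero of $A$, it consists of that point and we are done. Assume that it does not.

Since (A3) holds here, Lemma 3.3 gives a zero of $A$ in $\operatorname{conv}X$. Take it as the origin. By Lemma 2.2, $X$ lies on a sphere $\|x\|=r>0$, and so $\langle Ax,x\rangle=0$ on $X$.

Let $H_0=\operatorname{span}X$. In Steps 1–4 we work in $H_0$ and replace $A$ by $P_{H_0}A$. This operator is continuous and pseudomonotone on $H_0$, and it agrees with $A$ on $X$.

*Step 1: the origin is interior to $\operatorname{conv}X$.* Otherwise some unit vector $e$ satisfies $\langle e,\cdot\rangle\ge0$ on $X$, and $\delta=\max_X\langle e,\cdot\rangle>0$. For $\theta>0$, a forward trajectory from $\theta e$ is bounded by Lemma 2.2. Let $Y$ be its limit set. The same lemma gives, for $y\in Y$,
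$$\max_{x\in X}\|y-x\|^2\le r^2+\theta^2,\qquad \operatorname{dist}(y,X)^2\le r^2+\theta^2-2\theta\delta.$$
The first inequality implies $\langle y,x\rangle\ge-\theta^2/2$ for all $x\in X$.

Write $0=\sum\alpha_iw_i$ as a convex combination of points of $X$, with $\alpha_1>0$. The function $\operatorname{dist}(\cdot,Y)$ is constant on $X$. The second inequality therefore provides $y\in Y$ with $\langle y,w_1\rangle\ge\theta\delta-\theta^2/2$. Hence
$$0=\sum\alpha_i\langle y,w_i\rangle\ge\alpha_1\theta\delta-\theta^2/2,$$
which is false for small $\theta$.

*Step 2: $\langle Ay,y\rangle=0$ on a ball $U$ about the origin.* By Step 1, there is $\rho>0$ with $\max_X\langle y,\cdot\rangle\ge\rho\|y\|$ for all $y$. Thus $\operatorname{dist}(y,X)^2\le r^2-\rho^2$ when $\|y\|=\rho$, whereas the opposite strict inequality holds near $0$.

The distance to $X$ cannot decrease in backward time. Therefore a backward trajectory $y(t)$ starting near $0$ stays in the ball of radius $\rho$ and exists for all $t\le0$. Its limit set $Y$ lies on a sphere about $0$, because $\|y(t)\|$ is monotone.

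The function $\operatorname{dist}(y(t),Y)$ is nonincreasing and tends to zero as $t\to-\infty$. It must vanish identically. So $\|y(t)\|$ is constant, and $\langle Ay(0),y(0)\rangle=0$.

*Step 3: a determinant inequality.* For $x,y\in X\cup U$ we have
$$\begin{aligned}\langle Ax,y\rangle>0&\ \Longrightarrow\ \langle Ay,x\rangle<0,\\ \langle Ax,y\rangle<0&\ \Longrightarrow\ \langle Ay,x\rangle\ge0.\end{aligned}\tag{3.11}$$
The first implication is (2.1). If the second failed, take $z=-\theta(x+y)\in U$ with $\theta>0$ small. Both $\langle Ax,z\rangle$ and $\langle Ay,z\rangle$ would be positive. The first implication would then give $\langle Az,z\rangle>0$, contrary to Step 2.

For $w_1,w_2,w_3\in X$, let $G=(\langle\widehat Aw_i,w_k\rangle)_{i,k}$. We use the sign-reversal argument familiar from the theory of $P_0$-matrices [13]. Suppose that $G\alpha=\lambda\alpha$ with $\lambda>0$ and $\alpha\neq0$. Scale $\alpha$ so that some $\alpha_i$ is positive and $y=\sum\alpha_iw_i\in U$.

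Then $\langle\widehat Aw_i,y\rangle=\lambda\alpha_i$. By (3.11), all the numbers $\alpha_i\langle Ay,w_i\rangle$ are nonpositive and one is negative. Their sum is $\langle Ay,y\rangle=0$, a contradiction. So $G$ has no positive eigenvalue. As its diagonal is zero,
$$\det G=G_{12}G_{23}G_{31}+G_{13}G_{32}G_{21}\le0.\tag{3.12}$$

*Step 4: equality holds.* Let $\xi:\mathbb R\to X$ be a trajectory parametrized by arc length, and put
$$M_\Theta=\frac1\Theta\int_0^\Theta\xi\dot\xi^{\top}dt.$$
These matrices are bounded, and $M_\Theta+M_\Theta^\top=O(1/\Theta)$. Hence $\operatorname{tr}M_\Theta^3\to0$.

With $w_i=\xi(t_i)$, the mean of $\det G$ over $[0,\Theta]^3$ equals $-2\operatorname{tr}M_\Theta^3$. By minimality, $\xi$ spends a positive lower proportion of its time in each nonempty open subset of $X$. Since $\det G$ is continuous and nonpositive, it vanishes on $X^3$.

For nearby $s$ and $t$, the number $k(t,s)=\langle\dot\xi(t),\xi(s)\rangle$ has the sign of $s-t$. Given a short open interval $I_0$, fix $s$ slightly to its right, and put $\lambda(t)=-k(s,t)/k(t,s)>0$ on $I_0$. Equality in (3.12) becomes
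$$\lambda(t_1)k(t_1,t_2)+\lambda(t_2)k(t_2,t_1)=0,\qquad t_1,t_2\in I_0.$$

The vectors $\dot\xi(t)$, $t\in I_0$, lie in $\operatorname{span}\xi(I_0)$. If $\sum\alpha_i\xi(t_i)=0$, the last identity shows that $\sum\alpha_i\lambda(t_i)\dot\xi(t_i)$ is orthogonal to this span, hence zero. Thus $\Lambda\xi(t)=\lambda(t)\dot\xi(t)$ defines a skew-symmetric linear map on the span. Extend it by zero.

By skew-symmetry, $\|\Lambda\xi(t)\|^2=\lambda(t)^2$ has derivative zero. After rescaling, $\dot\xi=\Lambda\xi$ on $I_0$. As $I_0$ was arbitrary, $\xi$ is analytic, so this equation holds on $\mathbb R$. By density, $-\widehat Ax=\Lambda x$ on $X$.

*Step 5: the means.* Since $b$ approaches $X$, we have $\dot b-\Lambda b\to0$. A cluster point $m$ of $\bar b(\Theta)$ therefore lies in $\operatorname{conv}X$ and satisfies $\Lambda m=0$. Then $\langle m,\xi(t)\rangle$ is constant, so $\langle m,\cdot\rangle$ is constant on $\operatorname{conv}X$. This set contains both $0$ and $m$. Hence $m=0$, which is a zero of $A$. ☐

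**Remark 3.1.** The linear structure in Step 4 has two classical relatives: the isometric action of contraction semigroups on their limit sets [9], and the description of operators $A$ for which both $A$ and $-A$ are pseudomonotone [5].

Step 2 uses finite dimensionality in an essential way. Under (B2) we argue differently, and we must also control the speed lost in the weak limit.

**Lemma 3.6.** *Under (B2), every weak cluster point of $\bar b(\Theta)$ as $\Theta\to+\infty$ is a zero of $A$.*

*Proof.* Again we may assume the second case of Lemma 3.4. Take $u$ as the origin, so that $\langle Ay,y\rangle\ge0$ for all $y$. The functions $\langle Ax^j(t),x^j(t)\rangle$ are nonnegative and uniformly Lipschitz. By Lemma 3.2(b), they tend to zero.

*Step 1: orthogonality is symmetric.* Fix $t$ and write $b=b(t)$. If $\langle Ab,y\rangle>0$, then $\langle Ax^j(t),y-x^j(t)\rangle>0$ for large $j$. Hence $\langle Ay,y-b\rangle\ge0$. Combining this with $\langle Ay,y\rangle\ge0$ gives
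$$\langle Ab,y\rangle>0\ \Longrightarrow\ \langle Ay,y-\theta b\rangle\ge0\qquad(0\le\theta\le1).\tag{3.13}$$
If $\langle Ab,b\rangle>0$, the case $\theta=1$ applies to all $y$ near $b$ and forces $Ab=0$. So $\langle Ab,b\rangle=0$.

Now take $y=\theta b+\delta w$ in (3.13), where $\langle Ab,w\rangle>0$, and let $\delta\downarrow0$. We get $\langle A(\theta b),w\rangle\ge0$. Thus $A(\theta b)$ is a multiple of $Ab$ for $\theta\in[0,1]$, and by analyticity for every real $\theta$.

If $\langle Ab,z\rangle=0$, it follows that $\langle A(\theta b),z-\theta b\rangle=0$, and so $\langle Az,z-\theta b\rangle\ge0$, for every real $\theta$. Therefore
$$\langle Ab(t),z\rangle=0\ \Longrightarrow\ \langle Az,b(t)\rangle=0.\tag{3.14}$$

We use this through the following observation on finite sums.

(P) *Let $z=\sum_i\alpha_ie_i+\sum_kc_kb(s_k)$, where $e_i\in H_1$, $\alpha_i>0$, $0<\sum\alpha_i<1$ and $c_k\in\mathbb R$. If $\langle Ab(s_k),z\rangle=0$ for all $k$, then $\langle Ae_i,z-e_i\rangle\le0$ for some $i$.*

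Otherwise (2.1) and (3.14) would give
$$0<\sum_i\alpha_i\langle Az,z-e_i\rangle=\Big(\sum_i\alpha_i-1\Big)\langle Az,z\rangle\le0.$$

Put $g(t)=\widehat Ab(t)$. On compact time intervals, $g$ and the functions $\widehat Ax^j$ with $j$ large are uniformly Lipschitz. Unit vectors satisfy $\langle e,e'\rangle=1-\frac12\|e-e'\|^2$. So (3.9) and (3.10) give, with locally uniform constants,
$$\begin{aligned}\langle g(t),b(s)\rangle&=-\big(1+O(|s-t|^2)\big)\int_t^sv,\\ \langle\widehat Ax^j(t),x^j(s)\rangle&=-\big(1+O(|s-t|^2)\big)(s-t)+o(1).\end{aligned}\tag{3.15}$$

*Step 2: $v$ is nondecreasing.* Let $t_1<s<t_2$ with $\Delta=t_2-t_1$ small. Put $\ell_1=\int_{t_1}^sv$ and $\ell_2=\int_s^{t_2}v$. For $c>0$, take
$$e_i=x^j(t_i),\qquad\alpha_1=-\langle g(s),e_2\rangle,\qquad\alpha_2=\langle g(s),e_1\rangle,$$
$$z=\alpha_1e_1+\alpha_2e_2-c\,b(s).$$
For large $j$ these satisfy the hypotheses of (P). By (3.9) and (3.15),
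$$\begin{aligned}\langle\widehat Ae_1,z-e_1\rangle&=\ell_1\big[c\,v(t_1)(1+O(\Delta^2))-\Delta(1+O(\Delta^2))\big]+o(1),\\ \langle\widehat Ae_2,z-e_2\rangle&=\ell_2\big[\Delta(1+O(\Delta^2))-c\,v(t_2)(1+O(\Delta^2))\big]+o(1).\end{aligned}$$
No choice of $c$ makes both expressions positive. Hence $v(t_2)\ge v(t_1)-O(\Delta^2)$. Summing over partitions with mesh tending to zero proves the claim. In particular, $v$ has a positive limit.

*Step 3: a second monotone quantity.* Fix $y\in H_1$ and put $\psi(t)=\langle g(t),y\rangle$. Apply (3.14) to $z=y-\psi(t)g(t)$. Since $A$ is Lipschitz on bounded sets, there is a constant $M$ such that
$$|\langle Ay,b(t)\rangle|\le M|\psi(t)|\qquad\text{for all }t.$$

In the time variable of the equation $\dot b=-Ab$, both $\psi$ and $\langle Ay,b\rangle$ are analytic. If $\psi\equiv0$, then $\langle Ay,b\rangle\equiv0$. Otherwise the zeros of $\psi$ are isolated, and the bounded quotient
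$$\lambda(t)=-\langle Ay,b(t)\rangle/\psi(t)$$
extends continuously across them.

Take nearby $t_1<t_2$ with $\psi(t_1)\psi(t_2)>0$, and set
$$w=y-\frac{\psi(t_2)}{\langle g(t_2),b(t_1)\rangle}\,b(t_1)-\frac{\psi(t_1)}{\langle g(t_1),b(t_2)\rangle}\,b(t_2).$$
This vector is orthogonal to $g(t_1)$ and $g(t_2)$. Apply (P) to $z=\alpha w$, with the single point $e_1=y$, and let $\alpha\uparrow1$. We obtain $\langle Ay,w-y\rangle\le0$. By (3.15), this means
$$\lambda(t_2)\ge\lambda(t_1)-O(|t_2-t_1|^2).$$
Thus $\lambda$ is nondecreasing between the zeros of $\psi$, and by continuity everywhere. Being bounded, it converges.

*Step 4: the means.* Unless it vanishes identically, we have
$$\langle Ay,b(t)\rangle=\frac{\lambda(t)}{v(t)}\langle\dot b(t),y\rangle.$$
The quotient $\lambda/v$ converges, and $b$ and $\dot b$ are bounded. Hence $\langle Ay,\bar b(\Theta)\rangle\to0$. Every weak cluster point $m$ therefore satisfies $\langle Ay,y-m\rangle=\langle Ay,y\rangle\ge0$ for all $y$. By Lemma 2.1, $Am=0$. ☐

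**Theorem 3.3.** *Let $C=H_1$ and $f=f_A$, where $A$ is pseudomonotone and satisfies (B1) or (B2). Let $\Gamma\ne\emptyset$, and let $h$ be any contraction. Then Algorithm 3.1, with the exact normalization and $p_n\equiv0$, converges strongly to $u=P_\Gamma h(u)$.*

*Proof.* Suppose not, and apply Lemma 3.2. For large $n$ we have $\beta_n=\mu_n\sigma_n$ and
$$\gamma_n\ge(1-q)d_n-\langle h(u)-u,x_n-u\rangle+o(1).$$
Parts (a) and (c) of that lemma give
$$\langle h(u)-u,\bar b(\Theta)-u\rangle\ge(1-q)N>0\qquad\text{for every }\Theta>0.$$
Let $m$ be a weak cluster point of these means as $\Theta\to+\infty$. Then $m\in Z$, and $Am=0$ by Lemma 3.5 or Lemma 3.6. So $m\in\Gamma$, and $u=P_\Gamma h(u)$ implies $\langle h(u)-u,m-u\rangle\le0$. This is a contradiction. ☐

Taking $S$, $T$ and $K$ to be identity mappings gives an explicit method that needs no Lipschitz condition, growth bound or line search.

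**Corollary 3.4.** *Let $A:\mathbb R^d\to\mathbb R^d$ be continuous and pseudomonotone, with a zero, and put $\widehat Ax=0$ when $Ax=0$. For all $a,x_1\in\mathbb R^d$, the sequence*
$$x_{n+1}=\frac{a}{n+1}+\frac n{n+1}\Big(x_n-\frac{\widehat Ax_n}{(n+1)^{2/3}}\Big)$$
*converges to the zero of $A$ nearest to $a$.*

We do not know whether analyticity can be dropped from (B2).

## 4. Examples

In both examples $S$, $T$ and $K$ are identity mappings, so $E=0$.

**Example 4.1** (bounded exponents fail). Let the sequences satisfy (i)–(iv), with $p_n\to p<+\infty$. Take $C=H_1=\mathbb R^2$, $h\equiv a=(1,0)$ and $f=f_A$, where
$$Ax=-w(x)e^{-4\langle a,x\rangle}Jx,\qquad w(x)=(1+\|x-a\|^2)^p,$$
and $J$ is the counterclockwise rotation through a right angle. The operator $A$ is real analytic. It is a positive multiple of a monotone operator, hence pseudomonotone, and $\Gamma=\{0\}$. Use $g_n=Ax_n$ and the truncated normalization.

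As $\rho\downarrow0$,
$$\Phi(\rho):=\int_0^{2\pi}e^{4\rho\cos\varphi}(\cos\varphi-\rho)\,d\varphi=2\pi\rho+O(\rho^2).$$
Choose $\rho_0\in(0,1/4)$ so that $\Phi>0$ on $(0,4\rho_0]$ and $\|Ax\|\le1$ for $\|x\|\le4\rho_0$.

Let $(\rho_n,\varphi_n)$ be the polar coordinates of $x_n$. Since $\sigma_n\to0$ and $\mu_n=o(\sigma_n)$, uniformly on the annulus $\rho_0/2\le\rho_n\le4\rho_0$ we have
$$\begin{aligned}\varphi_{n+1}-\varphi_n&=\mu_n\big(w(x_n)e^{-4\rho_n\cos\varphi_n}+o(1)\big),\\ \rho_{n+1}-\rho_n&=\mu_n\sigma_n\big(w(x_n)(\cos\varphi_n-\rho_n)+o(1)\big).\end{aligned}$$

Consider one full turn starting at a large index $n$ with $\rho_n\in[\rho_0,3\rho_0]$. The steps $\mu_k$ in this turn have bounded sum, so the radius varies by $O(\sigma_n)$ during it. The net change of the radius is a Riemann sum in $\varphi$ and equals
$$\sigma_n\big(\Phi(\rho_n)+o(1)\big)>0.$$

The iterates cannot jump over the annulus. Indeed, $\|z_n\|\ge\rho_n$, so $\rho_{n+1}\ge(1-\beta_n)\rho_n-\beta_n$. This is at least $1$ when $\rho_n\ge3$, and at least $\rho_n-o(1)$ otherwise.

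Hence there is $n_0$, independent of $x_1$, such that $\rho_{n_0}\ge3\rho_0$ implies $\rho_n\ge\rho_0$ for all $n\ge n_0$. Since $\rho_{n+1}\ge(\rho_n-1)/2$, this happens whenever $\|x_1\|$ is large enough. For these starting points, the iterates stay away from the unique solution.

On the same problem, the algorithm converges from every starting point if $p_n\to+\infty$ (Theorem 3.2), or if $p_n\equiv0$ and the normalization is exact (Theorem 3.3).

**Example 4.2** (Theorem 3.3 fails for general $C$). Let $A$ be the operator of Example 4.1 with $p=0$. On $C=\mathbb R^2\times\{0\}\subset\mathbb R^3$, define
$$\widetilde A(x,0)=\Big(Ax,\ \sqrt{\max\{0,1-\|Ax\|^2\}}\Big).$$
This operator is continuous and pseudomonotone on $C$, and $\|\widetilde A(x,0)\|=\max\{1,\|Ax\|\}$. Take its values as the vectors $g_n$, with $h\equiv(1,0,0)$, $p_n\equiv0$ and the exact normalization. The projection removes the third coordinate, and the algorithm reproduces the nonconvergent iterates of Example 4.1. With a growing exponent and the truncated normalization, Theorem 3.2 still applies.
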